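\documentclass[a4paper, 12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks, linkcolor = purple, citecolor = purple]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmax}{argmax}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\normf}[1]{\Vert{#1}\Vert_F}
\newcommand{\norms}[1]{\Vert{#1}\Vert_2}

\begin{document}

\title{Subset selection for matrices under rank-one updates}
\author{Claude}
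\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix $X \in \R^{m \times n}$ changes by rank-one updates. We ask how many columns have to be exchanged to keep a submatrix $X_\cS \in \R^{m \times k}$ for which the columns of $X_\cS^\dag X$ obey the bound known for $c$-locally maximum volume. We prove that the Dominant-split algorithm, continued from its previous output, makes $O(1 + \log_c m)$ amortized exchanges per update whenever $k \geq m$ and $c^2 \geq 1 + 1/k$. This holds regardless of $n$, the size of the updates and the conditioning, and it also holds for Maxvol and Dominant. We then show that the logarithm cannot be avoided. Every algorithm, even a randomized one, that keeps the squared coefficient norms below $L$ can be forced to add about $\log_{1+L} m$ columns per update, however large $k$ is. In particular, for $L = 1$ and $m, k/m \to \infty$ the optimal amortized number of exchanges is $(1 + o(1))\log_2 m$, and Dominant-split attains it.

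\vspace{6pt}
\noindent \textbf{Keywords:} subset selection, locally maximum volume, rank-one updates, volumetric spanners, amortized analysis

\vspace{6pt}
\noindent \textbf{AMS subject classifications:} 65F55, 68W27, 90C27, 62K05
\end{abstract}

\section{Introduction}

Let $X \in \R^{m \times n}$ have full row rank, and let $2 \leq m \leq k < n$. A subset $\cS$ of $k$ columns represents $X$ well if $\rank X_\cS = m$ and every other column $x_j$ is a combination of the selected ones with small coefficients. For any $c \geq 1$ there is such a subset with
\begin{equation}\label{eqn:column}
\max_{j \notin \cS} \norms{X_\cS^\dag x_j}^2 \leq L_c\,, \qquad L_c = \frac{m + (c^2 - 1)k}{k - m + 1}\,,
\end{equation}
and consequently with
\begin{equation}\label{eqn:frob}
\normf{X_\cS^\dag X}^2 \leq m + (n - k) L_c\,.
\end{equation}
Both bounds hold once no exchange of a single column multiplies the volume $\vol(X_\cS) = \sqrt{\det(X_\cS X_\cS^T)}$ by more than $c$~\cite{MO18, MSTX19, Osi24}. The algorithms Maxvol~\cite{GOSTZ10} (for $k = m$) and Dominant~\cite{Osi24} search for such subsets.

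Osinsky and Kozyrev~\cite{OK26} showed that it is enough to try one exchange, which adds the best column and then removes the worst one. Their Dominant-split algorithm spends $O(nm)$ operations per exchange, and $O(nkm + nm^2 \log\log m + nm^2/\log c)$ in total with their initialization. The weaker bound~\eqref{eqn:frob} can be reached with $c = 1$ in $O(nkm)$ operations~\cite{KO26}. Subsets whose coefficient norms are at most $1$ are also known as volumetric spanners~\cite{HK16, BMV23}.

These results concern one fixed matrix, but in several applications $X$ changes. Adaptive DEIM modifies its basis by low-rank updates~\cite{PW15}, and DLRA-DEIM selects indices for an evolving basis~\cite{CKLV25}. In optimal design, regressors (rows) and candidate points (columns) may be added or dropped. The obvious approach is to continue the exchanges from the old subset. This leads to the question of the present paper.
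\begin{quote}
\emph{How many exchanges does it take to preserve~\eqref{eqn:column} under rank-one updates of $X$, and can any method get by with fewer than Dominant-split?}
\end{quote}
The number of exchanges determines the running time. It also matters in itself when an exchange means moving a sensor or running a new experiment.

The known estimates~\cite{Osi18, Osi24, OK26} do not answer this question. They count exchanges through the ratio of the maximum volume to the starting one. A single update can make the volume of the old submatrix arbitrarily small or zero. Moreover, for $k = O(m)$ the ratio is only known to be at most exponential in $m$ even before the update. Applied to each update separately, these estimates allow at least of the order of $m$ exchanges, as many as a computation from scratch.

The number of changes made to a maintained solution is usually called recourse. It has been studied for clustering~\cite{LV17} and, by local search and potential functions, for submodular cover~\cite{GL20}. Among matrix problems, the following are closest to ours. Woodruff and Zhou~\cite{WZ26} show that an optimal low-rank subspace has constant recourse per rank-one update, but that subspace need not be spanned by columns. Van den Brand, Kumar and Zhang~\cite{BKZ26} maintain a column basis with no bound on the coefficients. Woodruff and Yasuda~\cite{WY22} bound the coefficients when columns are only inserted, and the size of their subset depends on $n$ and, for real entries, on a condition number. We know of no earlier nontrivial bounds on the recourse of~\eqref{eqn:column}.

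\subsection{Our contribution}

Our first result (Theorem~\ref{thm:upper}) concerns Dominant-split continued from its previous output. If $c^2 \geq 1 + 1/k$, it handles any $T$ rank-one updates with
\[
O\bigl((T + m)(1 + \log_c m)\bigr)
\]
exchanges. For fixed $c$, an update therefore takes $O(nm \log m)$ amortized operations, against at least of the order of $nm^2$ for the static algorithms above. The same count of exchanges holds for Maxvol and Dominant. The updates may depend on the selected subset and may make $X_\cS$ singular.

Our second result (Theorem~\ref{thm:lower}) applies to all algorithms. To keep $\norms{X_\cS^\dag x_j}^2 \leq L$ for all $j \notin \cS$, an algorithm can be forced to add
\[
\log_{1 + L} \frac{m}{4 \ln m} - 1
\]
columns per update on average. This is so for every $k$, with unlimited computation and with free removals. It remains true for randomized algorithms and updates chosen in advance. Theorem~\ref{thm:frob} gives a second lower bound, which is stronger for $c$ close to $1$ and assumes only~\eqref{eqn:frob}.

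Together these results show that Dominant-split has the optimal order of exchanges when $k \geq 2m$ and $c$ is not too close to $1$. With more oversampling, its leading constant is optimal as well (Corollary~\ref{cor:optimal}). For example, maintaining a volumetric spanner of $3m$ columns costs between $(1 - o(1))\log_2 m$ and $(2.41 + o(1))\log_2 m$ exchanges per update, and the two constants meet as $k/m \to \infty$.

All upper bounds are amortized, and operation counts assume exact arithmetic.

\subsection{Organization}

Section~\ref{sec:prelim} collects the facts about volumes and exchanges that we use. Section~\ref{sec:upper} bounds the number of exchanges made after updates. Section~\ref{sec:lower} proves the lower bounds for arbitrary algorithms. Section~\ref{sec:columns} treats updates of single columns, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

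The material of this section is known. We state it in a form that allows a singular starting submatrix.

\subsection{Volumes and coefficients}

For a set $\cW$ of column indices put $V_X(\cW) = \det(X_\cW X_\cW^T)$. We omit the subscript when the matrix is clear, and an empty determinant equals $1$. If $V(\cW) > 0$, let
\[
l_j(\cW) = \norms{X_\cW^\dag x_j}^2 = x_j^T \left(X_\cW X_\cW^T\right)^{-1} x_j\,.
\]
Then $\sum_{j \in \cW} l_j(\cW) = m$, and for $s \notin \cW$ and $r \in \cW$,
\begin{equation}\label{eqn:add_remove}
V(\cW + s) = \bigl(1 + l_s(\cW)\bigr) V(\cW)\,, \qquad V(\cW - r) = \bigl(1 - l_r(\cW)\bigr) V(\cW)\,.
\end{equation}
The number $l_j(\cW)$ is the least squared norm of a solution of $X_\cW \xi = x_j$. Hence it does not increase when $\cW$ grows or when a row of $X$ is deleted. Multiplying $X$ from the left by an invertible matrix changes neither the $l_j$ nor the ratios of volumes.

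Suppose that $X$ consists of a matrix $Z$ and one more row $y^T$. Then
\begin{equation}\label{eqn:height}
V_X(\cW) = V_Z(\cW)\, d(\cW)^2\,, \qquad d(\cW) = \min_{\xi} \norms{(y - Z^T \xi)_\cW}\,.
\end{equation}
The height $d(\cW)$ is nondecreasing in $\cW$ and is at most $\norms{y_\cW}$. The Cauchy--Schwarz inequality also gives
\begin{equation}\label{eqn:one_row}
l_j(\cW) \geq y_j^2 / \norms{y_\cW}^2\,.
\end{equation}

\subsection{Dominant-split algorithm}

Fix $c > 1$. A step of Dominant-split~\cite[Algorithm~1]{OK26} chooses
\[
s \in \argmax_{j \notin \cS} V(\cS + j)\,, \qquad r \in \argmax_{j \in \cS} V(\cS + s - j)\,,
\]
and puts $\cS' = \cS + s - r$. The algorithm moves to $\cS'$ if $V(\cS') > c^2 V(\cS)$ and stops otherwise. If $Y = (X_\cS X_\cS^T)^{-1}$ and all $l_j(\cS)$ are stored, a step takes $O(nm)$ operations~\cite[proof of Theorem~1]{OK26}. Dominant differs only in taking the best of all pairs $(s, r)$, and Maxvol is Dominant with $k = m$.

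Throughout the paper,
\begin{equation}\label{eqn:params}
\kappa = 2 \ln c\,, \qquad \beta = \ln \frac{k + 1}{k - m + 1}\,, \qquad \lambda = \kappa + \beta\,, \qquad V^+(\cS) = \max_{j \notin \cS} V(\cS + j)\,.
\end{equation}
Since $1 + L_c = (1 + kc^2)/(k - m + 1)$, we have $e^\kappa \leq 1 + L_c \leq e^\lambda$. The next statement is the averaging argument of~\cite{OK26}.

\begin{proposition}\label{prop:step}
Let $\rank X = m$, $|\cS| = k$ and $\rank X_\cS \geq m - 1$. If a step of any of the three algorithms makes an exchange, then
\begin{equation}\label{eqn:gain}
V(\cS') \geq e^{\kappa} V(\cS) \quad \text{and} \quad V(\cS') \geq e^{-\beta} V^+(\cS) > 0\,.
\end{equation}
If the algorithm stops, then $V(\cS) > 0$, the bound~\eqref{eqn:column} holds, and
\begin{equation}\label{eqn:stop}
V^+(\cS) \leq e^{\lambda} V(\cS)\,.
\end{equation}
\end{proposition}

\begin{proof}
The rank assumptions give $V^+(\cS) > 0$. Let $s$ attain this maximum. By~\eqref{eqn:add_remove},
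\[
(k - m + 1) V^+(\cS) = \sum_{j \in \cS + s} V(\cS + s - j) \leq V(\cS) + k V(\cS')\,.
\]
If an exchange is made, the right-hand side is at most $(k + 1) V(\cS')$. Otherwise it is at most $(1 + kc^2) V(\cS)$, that is, $V^+(\cS) \leq (1 + L_c) V(\cS)$.
\end{proof}

\section{Continuing the exchanges after an update}\label{sec:upper}

An update replaces $X$ by $X + uv^T$. We assume only that the matrix keeps full row rank. Replacing a row and replacing a column are special cases. So are insertions and deletions of columns, if zero columns stand for the absent ones.

Instead of comparing $\cS$ with the subset of maximum volume, we compare it with its own supersets and charge a price $\gamma \in (0, \kappa)$ for every additional column. Define
\begin{equation}\label{eqn:potential}
\Psi(X, \cS) = \max_{\cW \supseteq \cS} \bigl( \ln V_X(\cW) - \gamma |\cW \setminus \cS| \bigr)\,, \qquad \Phi(X, \cS) = \Psi(X, \cS) - \ln V_X(\cS)\,.
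\end{equation}
The value $\Psi$ is finite whenever $X$ has full row rank. The potential $\Phi$ is defined and nonnegative whenever $X_\cS$ has full row rank, and it does not change when $X$ is multiplied from the left by an invertible matrix.

Penalizing the distance to the current solution is a familiar device, as in Ekeland's variational principle~\cite{Eke74}. Here the price limits the size of the best $\cW$, while the restriction to supersets makes the deletion of a row free.

\begin{proposition}\label{prop:potential}
Let $\rank X = m$ and $|\cS| = k$.
\begin{enumerate}[label = (\alph*)]
\item Exchanging one column of $\cS$ increases $\Psi$ by at most $\gamma$.
\item Every maximizer $\cW$ in~\eqref{eqn:potential} satisfies $|\cW \setminus \cS| \leq m(1 + 1/\gamma)$.
\item If $V(\cS) > 0$ and~\eqref{eqn:column} holds, then $\Phi(X, \cS) \leq m \ln(1 + L_c/\gamma)$.
\item If $V(\cS) > 0$ and $Z$ is $X$ without one row, then $\Phi(Z, \cS) \leq \Phi(X, \cS)$.
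\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[wide, label = (\alph*)]
\item Let $\cS' = \cS + s - r$ and $\cW \supseteq \cS'$. The set $\cW \cup \{r\}$ contains $\cS$, its volume is at least that of $\cW$, and it has at most $|\cW \setminus \cS'| + 1$ elements outside $\cS$.

\item For $j \in \cW \setminus \cS$, optimality gives $V(\cW - j) \leq e^{-\gamma} V(\cW)$. Thus $l_j(\cW) \geq 1 - e^{-\gamma} \geq \gamma/(1 + \gamma)$. These numbers sum to at most $m$.

\item Let $|\cW \setminus \cS| = m\tau$. The trace of $(X_\cS X_\cS^T)^{-1} X_\cW X_\cW^T$ is at most $m(1 + \tau L_c)$. By the AM-GM inequality, $V(\cW)/V(\cS) \leq (1 + \tau L_c)^m$. It remains to note that $1 + \tau L_c \leq (1 + L_c/\gamma) e^{\gamma \tau}$.

\item By~\eqref{eqn:height} and the monotonicity of the height, $V_Z(\cW)/V_Z(\cS) \leq V_X(\cW)/V_X(\cS)$ for every $\cW \supseteq \cS$. \qedhere
\end{enumerate}
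\end{proof}

Appending a row can increase $\Phi$ without bound. However, a large increase makes the first exchanges correspondingly profitable. The next proposition shows that the part which they do not recover is at most
\begin{equation}\label{eqn:Lambda}
\Lambda = 1 + \lambda + \ln \frac{2 m \lambda}{\gamma}\,.
\end{equation}

\begin{proposition}\label{prop:append}
Let $X \in \R^{m \times n}$ of rank $m$ consist of a matrix $Z$ and a row $y^T$. Let $|\cS| = k$ and $\rank Z_\cS = m - 1$. Suppose that Dominant-split, applied to $X$, passes through the sets $\cS = \cS_0, \cS_1, \dots, \cS_N$ and stops. Then
\begin{equation}\label{eqn:append}
(\kappa - \gamma) N + \Phi(X, \cS_N) \leq \Phi(Z, \cS) + \Lambda\,.
\end{equation}
\end{proposition}

\begin{proof}
Subtracting a combination of the rows of $Z$ from $y^T$ changes no volumes, so we may assume that $Z_\cS y_\cS = 0$. Let $\rho_1 \geq \rho_2 \geq \dots$ be the numbers $y_j^2$, $j \notin \cS$, followed by zeros, and put
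\[
a_t = \norms{y_\cS}^2 + \rho_1 + \dots + \rho_t\,, \qquad h = \lceil 1/\lambda \rceil\,.
\]
We have $V_X(\cS) = V_Z(\cS)\, a_0$, where $a_0$ may vanish. Since $\rank X = m$, we have $a_1 > 0$.

\begin{enumerate}[wide]
\item We first bound $\Psi$ from above. Let $\cW$ be a maximizer for $\Psi(X, \cS)$, and let $w = |\cW \setminus \cS|$. By~\eqref{eqn:height}, $V_X(\cW) \leq V_Z(\cW)\, a_w$. The $\rho_t$ are nonincreasing, so $a_w \leq \max(1, w/h)\, a_h$. Proposition~\ref{prop:potential}(b), together with $h \geq \max(1, 1/\lambda)$ and $\lambda \geq \gamma$, gives $w/h \leq m(1 + \lambda/\gamma) \leq 2m\lambda/\gamma$. Applying Proposition~\ref{prop:potential}(a) $N$ times, we get
\begin{equation}\label{eqn:psi_upper}
\Psi(X, \cS_N) \leq \Psi(X, \cS) + N\gamma \leq \Psi(Z, \cS) + \ln a_h + \ln \frac{2m\lambda}{\gamma} + N\gamma\,.
\end{equation}

\item Next we show that
\begin{equation}\label{eqn:ratio}
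V_X^+(\cS_0) \geq V_Z(\cS)\, a_1\,, \qquad V_X^+(\cS_t) \geq \frac{a_{t+1}}{a_t} V_X(\cS_t) \quad \text{for } 1 \leq t \leq N\,.
\end{equation}
The matrix $A = X_\cS X_\cS^T$ is block diagonal with blocks $Z_\cS Z_\cS^T$ and $a_0$. Hence
\[
V_X(\cS + j) = \det A + x_j^T \adj(A)\, x_j \geq V_Z(\cS) (a_0 + y_j^2)\,,
\]
which gives the first inequality.

For the second, we may assume that $\rho_{t+1} > 0$. The set $\cS_t$ has at most $t$ elements outside $\cS$. Therefore $\norms{y_{\cS_t}}^2 \leq a_t$, and some $j \notin \cS_t$ has $y_j^2 \geq \rho_{t+1}$. By~\eqref{eqn:one_row}, $1 + l_j(\cS_t) \geq 1 + \rho_{t+1}/a_t = a_{t+1}/a_t$.

\item Now we bound the final volume from below:
\begin{equation}\label{eqn:vol_lower}
\ln V_X(\cS_N) \geq \ln V_Z(\cS) + \ln a_h + N\kappa - h\lambda\,.
\end{equation}
Indeed, \eqref{eqn:gain} and~\eqref{eqn:ratio} give, by induction,
\begin{equation}\label{eqn:telescope}
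V_X(\cS_t) \geq e^{-t\beta}\, V_Z(\cS)\, a_t \qquad \text{for } 0 \leq t \leq N\,.
\end{equation}
If $N \geq h$, use this with $t = h$. Each of the remaining $N - h$ exchanges gains a factor $e^\kappa$, and~\eqref{eqn:vol_lower} follows.

If $N < h$, then~\eqref{eqn:stop} and~\eqref{eqn:ratio} imply $a_N > 0$ and $a_{N+1}/a_N \leq e^\lambda$. The ratios $a_{t+1}/a_t = 1 + \rho_{t+1}/a_t$ are nonincreasing, so $a_N \geq e^{-(h - N)\lambda} a_h$. Substituting this into~\eqref{eqn:telescope} with $t = N$ again gives~\eqref{eqn:vol_lower}.

\item Subtracting~\eqref{eqn:vol_lower} from~\eqref{eqn:psi_upper} cancels $\ln a_h$. Since $h\lambda \leq 1 + \lambda$, we obtain~\eqref{eqn:append}. \qedhere
\end{enumerate}
\end{proof}

The whole procedure is given as Algorithm~\ref{alg:dynamic}, and its properties are stated in Theorem~\ref{thm:upper}. The price $\gamma$ is used only in the analysis.

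\begin{algorithm}[htbp]
\caption{Dominant-split under rank-one updates.}\label{alg:dynamic}
\begin{algorithmic}[1]
\Require $X \in \R^{m \times n}$, parameter $c > 1$, set $\cS$ ($|\cS| = k$, $\rank X_\cS = m$) satisfying~\eqref{eqn:column}, updates $(u, v)$ that preserve $\rank X = m$.
\Ensure After every update, a set $\cS$ satisfying~\eqref{eqn:column}.
\For{each update $(u, v)$}
    \State $X \gets X + uv^T$.
    \Loop
        \State Select $s \in \argmax_{j \notin \cS} V(\cS + j)$.
        \State Select $r \in \argmax_{j \in \cS} V(\cS + s - j)$.
        \If{$V(\cS + s - r) \leq c^2 V(\cS)$}
            \State \textbf{break}
        \EndIf
        \State $\cS \gets \cS + s - r$.
    \EndLoop
    \State \textbf{output} $\cS$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Every set output by Algorithm~\ref{alg:dynamic} satisfies~\eqref{eqn:column} and~\eqref{eqn:frob}. Suppose that the algorithm receives, in any order, $T$ arbitrary rank-one updates and $T'$ updates that change a single unselected column. Then for every $\gamma \in (0, \kappa)$ the total number of exchanges is at most
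\begin{equation}\label{eqn:main}
\frac{(T + m)\Lambda + T'\lambda}{\kappa - \gamma}\,,
\end{equation}
where $\kappa$, $\lambda$ and $\Lambda$ are given by~\eqref{eqn:params} and~\eqref{eqn:Lambda}. For $c^2 \geq 1 + 1/k$ this is $O\bigl((T + T' + m)(1 + \log_c m)\bigr)$ when $\gamma = \kappa/2$. The same bounds hold if the inner loop is Dominant or, for $k = m$, Maxvol.

After $O(nm^2)$ operations of preprocessing, Algorithm~\ref{alg:dynamic} spends $O(nm)$ operations per update and $O(nm)$ per exchange.
\end{theorem}

\begin{proof}
\textbf{Proof of bounds.} The first claim follows from Proposition~\ref{prop:step}. To count the exchanges, we follow $\Phi$ from one output to the next. Since $L_c \leq e^\lambda - 1 \leq \lambda e^\lambda$, Proposition~\ref{prop:potential}(c) bounds its initial value by $m(\lambda + \ln(2\lambda/\gamma)) \leq m\Lambda$.

Consider an update $X' = X + uv^T$, followed by $N$ exchanges that lead from $\cS$ to $\cS_N$. After multiplying both matrices from the left by a suitable invertible matrix, we may assume that $u$ is a multiple of $e_m$. Then $X$ and $X'$ share their first $m - 1$ rows $Z$, and $\rank Z_\cS = m - 1$. Propositions~\ref{prop:append} and~\ref{prop:potential}(d) give
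\begin{equation}\label{eqn:amortized}
(\kappa - \gamma) N + \Phi(X', \cS_N) \leq \Phi(X, \cS) + \Lambda\,.
\end{equation}

Now suppose that the update changes only one column $j \notin \cS$. Let $g = \ln(1 + l_j(\cS))$, computed for the new column. For $\cW \supseteq \cS$ we have $V_{X'}(\cW) \leq e^{g}\, V_X(\cW \setminus \{j\})$. Hence
\[
\Psi(X', \cS_N) \leq \Psi(X', \cS) + N\gamma \leq \Psi(X, \cS) + g + N\gamma\,.
\]
On the other hand,
\[
\ln V_{X'}(\cS_N) \geq \ln V_X(\cS) + g + N\kappa - \lambda\,,
\]
by~\eqref{eqn:gain} if $N \geq 1$ and by~\eqref{eqn:stop} if $N = 0$. So in this case~\eqref{eqn:amortized} holds with $\lambda$ in place of $\Lambda$. Summing over the updates and using $\Phi \geq 0$, we obtain~\eqref{eqn:main}. The exchange rule entered only through Proposition~\ref{prop:step}, so the argument covers all three algorithms.

We always have $e^\beta \leq m + 1$ and $\beta \leq m/(k - m + 1)$. If $c^2 \geq 1 + 1/k$, then $\kappa \geq 1/(k + 1)$, and so $\beta/\kappa \leq m e^{\beta} \leq m(m + 1)$. With $\gamma = \kappa/2$ this gives $\lambda \leq \Lambda \leq \kappa + O(\ln m)$, and the asymptotic bound follows.

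\textbf{Proof of complexity.} We store $Y = A^{-1}$, where $A = X_\cS X_\cS^T$, and all $l_j(\cS)$. An update turns $A$ into
\[
A' = A + up^T + pu^T + \norms{v_\cS}^2\, uu^T\,, \qquad p = X_\cS v_\cS\,.
\]
If $A'$ is invertible, the Woodbury formula gives its inverse $Y'$ as a correction of $Y$ of rank at most two. Each new value
\[
l_j' = l_j + x_j^T (Y' - Y) x_j + 2 v_j\, u^T Y' x_j + v_j^2\, u^T Y' u
\]
then takes $O(m)$ operations.

If $A'$ is singular, its kernel is spanned by one vector $z$. This vector lies in the span of $Yu$ and $Yp$, so it is found in $O(nm)$ operations. The value $V_{X'}(\cS + j)$ is proportional to $(z^T x_j')^2$, which determines $s$. The matrix $A' + x_s' x_s'^T$ is an invertible correction of $A$ of rank at most three, so its inverse and all $l_j(\cS + s)$ are obtained as above. All further steps are those of~\cite{OK26}.
\end{proof}

In particular, if $c^2 \geq (k + 1)/(k - m + 1)$, then $\lambda \leq 2\kappa$. Taking $\gamma = \kappa/2$, we see that the insertion of a column costs at most four amortized exchanges. The number of rows need not be fixed either.

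\begin{corollary}\label{cor:rows}
Suppose that rows may also be appended and deleted, so that $X$ always has full row rank and at most $m$ rows. Then~\eqref{eqn:main} remains valid if appended rows are counted in $T$ and deleted rows are not counted at all. Consequently, an update of rank $p$ can be processed at the amortized cost of $p$ rank-one updates.
\end{corollary}

\begin{proof}
With fewer rows, $\beta$ and $\Lambda$ are only smaller. For an appended row, use Proposition~\ref{prop:append}. A deletion does not increase $\Phi$, and every exchange after it decreases $\Phi$ by at least $\kappa - \gamma$. Finally, in a suitable basis an update of rank $p$ changes only $p$ rows. Delete them, then append the new rows one at a time, running the inner loop after each.
\end{proof}

\section{Lower bounds for arbitrary algorithms}\label{sec:lower}

We now allow any algorithm that sees the updates one at a time and, after update $t$, outputs a set $\cS^t$ with $|\cS^t| \leq k$ and $\rank X_{\cS^t} = m$. It also chooses the initial set $\cS^0$. We charge it only for the columns it adds:
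\[
R_t = |\cS^t \setminus \cS^{t-1}|\,, \qquad \bar R = \liminf_{T \to \infty} \frac{1}{T} \sum_{t=1}^T R_t\,.
\]
When randomness is involved, $R_t$ is replaced by $\E R_t$ in the definition of $\bar R$.

All our examples have entries in $[-1, 1]$. The bound on the coefficients forces a typical row of $X_\cS$ to have squared height at least of the order of $m/L$. We replace such a row by one that vanishes on $\cS$. The algorithm has to regain the lost factor, and each added column gives it at most $1 + L$ in the remaining rows. The following proposition makes this precise.

\begin{proposition}\label{prop:loss}
\begin{enumerate}[wide, label = (\alph*)]
\item Let $Z_\cS$ have full row rank, and let $\norms{Z_\cS^\dag z_j}^2 \leq L$ for all columns $z_j$ of $Z$ with $j \notin \cS$. Let $X'$ consist of $Z$ and a row $y^T$ with entries in $[-1, 1]$. If $|\cS' \setminus \cS| \leq R$, then
\[
V_{X'}(\cS') \leq V_Z(\cS)\, (1 + L)^R \left(R + \norms{y_\cS}^2\right).
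\]
\item Let $m \geq 2$, $L > 0$ and $R \geq 0$. If $R \ln(1 + L) + \ln(R + 1) \geq \ln \frac{m}{2L}$, then
\[
R \geq \log_{1+L} \frac{m}{4 \ln m} - 1\,.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}[wide, label = (\alph*)]
\item By~\eqref{eqn:height}, $V_{X'}(\cS') \leq V_Z(\cS \cup \cS') \norms{y_{\cS'}}^2$. Add the elements of $\cS' \setminus \cS$ to $\cS$ one at a time. By~\eqref{eqn:add_remove} and the monotonicity of $l_j$, each of them multiplies $V_Z$ by at most $1 + L$.

\item Put $\mu = \ln(1 + L)$. The claim is trivial if $\mu > \ln m$ or $R\mu > \ln m$. Otherwise $R + 1 \leq 2 \ln m / \mu$. Using $\mu \geq L/(1 + L)$, we get
\[
R\mu \geq \ln \frac{m \mu}{4 L \ln m} \geq \ln \frac{m}{4 \ln m} - \mu\,. \qedhere
\]
\end{enumerate}
\end{proof}

Against deterministic algorithms we use the following rows.

\begin{proposition}\label{prop:row}
Let $Z$ have fewer than $m$ rows and $n$ columns, and let $|\cS| \leq k$. There is $y \in [-1, 1]^n$ with $y_\cS = 0$, $Zy = 0$ and $\norms{y}^2 \geq n - k - m$.
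\end{proposition}

\begin{proof}
Take a vertex of the polytope $\{y \in [-1, 1]^n : y_\cS = 0,\ Zy = 0\}$, which contains $0$. There are fewer than $k + m$ equations, so fewer than $k + m$ coordinates of the vertex differ from $\pm 1$.
\end{proof}

Suppose that the initial matrix is built row by row in this way, with $\cS = \varnothing$, and that every new row is obtained in the same way from the other rows and the current $\cS$. Then the rows are always orthogonal and $XX^T \succeq (n - k - m) I$. With $A = X_\cS X_\cS^T$, it follows that
\begin{equation}\label{eqn:trace}
(n - k - m) \tr A^{-1} \leq \tr\left(A^{-1} X X^T\right) = \normf{X_\cS^\dag X}^2\,.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $2 \leq m \leq k$ and $L > 0$. Suppose that an algorithm always keeps $\norms{X_\cS^\dag x_j}^2 \leq L$ for all $j \notin \cS$. Then
\begin{equation}\label{eqn:lower}
\bar R \geq \log_{1+L} \frac{m}{4 \ln m} - 1
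\end{equation}
in each of the following two settings.
\begin{enumerate}[label = (\alph*)]
\item The algorithm is deterministic, $n \geq 6k$ is arbitrary, and the input is a suitable sequence of row replacements. On this sequence, also $\bar R \geq 1$.
\item The algorithm may be randomized, $n = (k + 1)(2k)^m$, and the input is a random sequence of row replacements that is independent of the algorithm and whose distribution depends only on $m$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
\item In both settings we construct an input with entries in $[-1, 1]$ and the following property. Let $\cS$ be the current set, $A = X_\cS X_\cS^T$, and let the next update replace row $i$ by $y^T$. Then, conditionally on the past,
\begin{equation}\label{eqn:three}
\tr A^{-1} \leq 2L\,, \qquad \E \ln (A^{-1})_{ii} \leq \ln \frac{2L}{m}\,, \qquad \E \norms{y_\cS}^2 \leq 1\,.
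\end{equation}

Let us check that this suffices. Let $Z$ consist of the rows other than $i$. Cramer's rule gives $V_Z(\cS) = (A^{-1})_{ii} \det A$. Deleting a row does not increase the $l_j$, so Proposition~\ref{prop:loss}(a) applies. Write $A_t$ for the matrix $A$ of the $t$-th output. By the concavity of the logarithm,
\[
\E \ln \det A_t - \E \ln \det A_{t-1} \leq \ln \frac{2L}{m} + \E R_t \cdot \ln(1 + L) + \ln(\E R_t + 1)\,.
\]
The AM-GM inequality and Hadamard's inequality give $(m/2L)^m \leq \det A_t \leq k^m$. Hence the average of the left-hand side over $t \leq T$ tends to zero. Using concavity once more, we obtain
\[
\bar R \ln(1 + L) + \ln(\bar R + 1) \geq \ln \frac{m}{2L}\,,
\]
and~\eqref{eqn:lower} follows from Proposition~\ref{prop:loss}(b).

\item In setting (a), take all rows from Proposition~\ref{prop:row}, and always replace the row $i$ with the smallest $(A^{-1})_{ii}$. We have $n - k - m \geq 2n/3 \geq 4k$ and $\normf{X_\cS^\dag X}^2 \leq m + nL$. So~\eqref{eqn:trace} yields
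\[
\tr A^{-1} \leq \frac{m}{4k} + \frac{3L}{2}\,.
\]
Also $\tr A^{-1} \geq \sum_i 1/A_{ii} \geq m/k$. Together these give $\tr A^{-1} \leq 2L$, and~\eqref{eqn:three} follows. Since the new row vanishes on $\cS$, every update forces $R_t \geq 1$.

\item In setting (b), let $q = 2k$. Define $\chi$ on $\mathbb{Z}_q$ by $\chi(0) = 1$, $\chi(1) = -1$ and $\chi = 0$ elsewhere. The matrix is determined by a vector $b \in \mathbb{Z}_q^m$, initially zero. For every $\omega \in \mathbb{Z}_q^m$ it has $k + 1$ columns equal to
\[
\bigl(\chi(\omega_1 - b_1), \dots, \chi(\omega_m - b_m)\bigr)^T\,.
\]
An update picks $i$ uniformly and redraws $b_i$ uniformly. This changes only row $i$.

Every $\sigma \in \{\pm 1\}^m$ occurs as a column $k + 1$ times, so at least one of its copies is unselected. Therefore $\sigma^T A^{-1} \sigma \leq L$. Averaging over $\sigma$ gives $\tr A^{-1} \leq L$. Since $i$ is uniform, $\E \ln (A^{-1})_{ii} \leq \ln(L/m)$. Finally, each entry of the new row is nonzero with probability $2/q = 1/k$, so $\E \norms{y_\cS}^2 \leq 1$. This proves~\eqref{eqn:three}. \qedhere
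\end{enumerate}
\end{proof}

The bound~\eqref{eqn:lower} does not use the limit on the size of $\cS$. When $L$ is close to $m/k$, this limit forces more exchanges, even under the weaker requirement~\eqref{eqn:frob}.

\begin{theorem}\label{thm:frob}
Let $2 \leq m \leq k$ and $D = kL - m \geq 1$, and let $n$ be sufficiently large. For every deterministic algorithm that always keeps $\normf{X_\cS^\dag X}^2 \leq m + (n - k)L$, there is a sequence of row replacements on which
\[
\bar R \geq \frac{k \ln \min(m, D)}{3D}\,.
\]
\end{theorem}

\begin{proof}
Take the rows from Proposition~\ref{prop:row} and replace them in cyclic order. By~\eqref{eqn:trace}, for large $n$ we always have $k \tr A^{-1} - m \leq 2D$.

Fix $t \geq m$ and $i \leq m$. The row introduced by update $t - i + 1$ vanishes on $\cS^{t-i}$. Its squared norm on $\cS^t$ is therefore at most $\min(k, R_{t-i+1} + \dots + R_t)$. Put $\varphi(x) = \max(0, k/x - 1)$. Since $\tr A^{-1} \geq \sum_i 1/A_{ii}$, we get
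\[
\sum_{i=1}^m \varphi(R_{t-i+1} + \dots + R_t) \leq 2D\,.
\]
The function $\varphi$ is convex and nonincreasing. Averaging over $m \leq t \leq T$ and passing to the limit, we obtain $\sum_{i=1}^m \varphi(i \bar R) \leq 2D$.

Keep the first $p = \min(m, \lfloor D \rfloor)$ terms. They sum to at least $(k/\bar R) \ln(p + 1) - p$. Since $p \leq D$ and $p + 1 \geq \min(m, D)$, the claim follows.
\end{proof}

We can now compare the bounds. Let $R^*(m, k, L)$ be the infimum of those $R$ for which some deterministic algorithm keeps $|\cS| \leq k$ and $\max_{j \notin \cS} \norms{X_\cS^\dag x_j}^2 \leq L$, with $\bar R \leq R$ for all $n$ and all sequences of rank-one updates.

\begin{corollary}\label{cor:optimal}
\begin{enumerate}[wide, label = (\alph*)]
\item If $k \geq 2m$ and $c^2 - 1 \geq \max\left(m^2/k^2, \sqrt{m}/k\right)$, then, with absolute constants,
\[
R^*(m, k, L_c) = \Theta(1 + \log_c m)\,.
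\]
\item Let $m \to \infty$, and let $k$ and $L$ vary so that $\beta = o(\ln(1 + L))$ and $\ln(1 + L) = o(\ln m)$. Then
\[
R^*(m, k, L) = (1 + o(1)) \log_{1+L} m\,,
\]
and randomization does not lower this value. In particular, $R^*(m, k, 1) = (1 + o(1)) \log_2 m$ if $k/m \to \infty$.
\end{enumerate}
In both cases Algorithm~\ref{alg:dynamic} attains the stated value.
\end{corollary}

\begin{proof}
\begin{enumerate}[wide, label = (\alph*)]
\item The upper bound is Theorem~\ref{thm:upper}. Put $\delta = c^2 - 1$. If $\delta \leq 1$, apply Theorem~\ref{thm:frob} with $L = L_c$. Here
\[
D = \frac{\delta k^2 + m(m - 1)}{k - m + 1}\,, \qquad \sqrt{m} \leq \delta k \leq D \leq 4 \delta k\,,
\]
so $\bar R \geq \ln m / (24 \delta) = \Omega(1 + \log_c m)$. If $\delta > 1$, then $1 + L_c \leq 2c^2 \leq c^4$, and the two inequalities of Theorem~\ref{thm:lower}(a) give the same order.

\item The lower bound is Theorem~\ref{thm:lower}. For the upper bound, choose $c$ with $L_c = L$. Then $\kappa \leq \ln(1 + L) \leq \kappa + \beta$, so both $\kappa$ and $\lambda$ equal $(1 + o(1)) \ln(1 + L)$. With $\gamma = \kappa/\ln m$ we get $\Lambda = (1 + o(1)) \ln m$, and it remains to apply~\eqref{eqn:main}. \qedhere
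\end{enumerate}
\end{proof}

For $k = 3m$ and $c^2 = 4/3$ we have $L_c < 1$. The same choice of $\gamma$ gives $(1 + o(1)) \ln m / \ln(4/3) \leq (2.41 + o(1)) \log_2 m$ exchanges per update, as stated in the introduction.

\section{Updates of single columns}\label{sec:columns}

The examples of Section~\ref{sec:lower} change rows, whereas by Theorem~\ref{thm:upper} inserting a column is cheap. One may therefore hope that the logarithm disappears when only columns are inserted and deleted. For Dominant-split it does not.

\begin{proposition}\label{prop:columns}
For all $2 \leq m \leq k$ and $c > 1$, there is a sequence of column insertions and deletions on which the amortized number of exchanges per update of Algorithm~\ref{alg:dynamic} is at least
\[
\frac{m}{2k} \left( \log_{1 + L_c} \frac{m}{4 \ln m} - 1 \right).
\]
For fixed $c$ and $2m \leq k = O(m)$, this is $\Omega(\log m)$.
\end{proposition}

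\begin{proof}
Fix $1 \geq \theta_1 > \dots > \theta_m \geq 1/\sqrt{2}$. For each $t \leq m$ and $\sigma \in \{\pm 1\}^t$, the matrix has $k + 1$ copies of the column $\theta_t (\sigma^T, 0, \dots, 0)^T$. We call these short columns of type $t$. It also has the long columns $Me_1, \dots, Me_m$ and $2k$ zero columns. Here $M$ is so large that
\[
M^2 > k L_c\,, \qquad \frac{m}{M^2} \leq c^2 - 1\,, \qquad \frac{m}{M^2} < \frac{\theta_t^2 - \theta_{t+1}^2}{k} \quad \text{for all } t < m\,.
\]
Initially $\cS$ consists of the long columns and $k - m$ zero columns. Then~\eqref{eqn:column} holds, because $m/M^2 \leq c^2 - 1 \leq L_c$. We describe a cycle of at most $2k$ updates that returns to this state, up to the order of the columns.

\begin{enumerate}[wide]
\item At stage $t = 1, \dots, m$, replace $Me_t$ by zero. We claim that throughout this stage $\cS$ consists of $Me_{t+1}, \dots, Me_m$, short columns of types at most $t$, and zero columns.

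At the start of the stage, row $t$ vanishes on $\cS$. Then $V(\cS + j)$ is proportional to the square of the $t$-th entry of $x_j$, so a column of type $t$ is added.

At the later steps, $X_\cS X_\cS^T$ is block diagonal with blocks $B \in \R^{t \times t}$ and $M^2 I$. For $\sigma \in \{\pm 1\}^t$ we have $\sigma^T B^{-1} \sigma \geq t/\tr B \geq 1/k$. A column of type greater than $t$ whose signs begin with $\sigma$ therefore has
\[
l_j \leq \theta_{t+1}^2\, \sigma^T B^{-1} \sigma + m/M^2 < \theta_t^2\, \sigma^T B^{-1} \sigma\,.
\]
The right-hand side is attained by an unselected column of type $t$, so no column of a greater type is added. No long column is removed, since this would make the volume zero. The claim is proved.

\item Let $N_t$ be the number of exchanges at stage $t$, and let $B_t$ be the block $B$ at its end. Apply Proposition~\ref{prop:loss}(a) with $Z$ equal to the first $t - 1$ rows and $y^T$ equal to row $t$. This gives
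\[
\det B_t \leq \det B_{t-1} \cdot (1 + L_c)^{N_t} N_t\,, \qquad \det B_0 = 1\,.
\]
Averaging~\eqref{eqn:column} over the sign patterns of type $m$ gives $\tr B_m^{-1} \leq 2L_c$, and so $\det B_m \geq (m/2L_c)^m$. By concavity, the mean of $N_1, \dots, N_m$ satisfies the assumption of Proposition~\ref{prop:loss}(b). Hence the $m$ stages take at least $m\bigl(\log_{1 + L_c}(m/(4 \ln m)) - 1\bigr)$ exchanges.

\item Now insert the $m$ long columns again. Afterwards all of them are selected, since by~\eqref{eqn:one_row} an unselected one would have $l_j \geq M^2/k > L_c$. Then replace each selected short column by zero, and insert a copy of it in an unselected zero position. These at most $2(k - m)$ updates cause no exchanges, because every unselected column has $l_j \leq m/M^2 \leq c^2 - 1$. The initial state is restored after at most $2k$ updates in total. \qedhere
\end{enumerate}
\end{proof}

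\section{Conclusion}\label{sec:conclusion}

When a matrix changes by rank-one updates, the selected subset does not have to be recomputed. Continuing Dominant-split preserves the bounds~\eqref{eqn:column} and~\eqref{eqn:frob} with $O(1 + \log_c m)$ amortized exchanges per update. In the range of Corollary~\ref{cor:optimal}(a) no algorithm improves this order, and in the range of Corollary~\ref{cor:optimal}(b) none improves the leading constant.

Three questions remain open. First, for $k$ close to $m$ our lower bounds become weak, so we do not know whether the logarithm is necessary for Maxvol. Second, Proposition~\ref{prop:columns} concerns Dominant-split only, and another algorithm might handle column insertions and deletions with $O(1)$ amortized exchanges. Third, our upper bound allows a single update to be expensive. It would be useful to have $O(\log m)$ exchanges for every update with $k = O(m)$.

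\begin{thebibliography}{99}

\bibitem{MO18}
A.~Mikhalev and I.~V. Oseledets.
Rectangular maximum-volume submatrices and their applications.
\emph{Linear Algebra and its Applications}, 538:187--211, 2018.

\bibitem{MSTX19}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie.
Combinatorial algorithms for optimal design.
In \emph{Conference on Learning Theory}, pages 2210--2258, 2019.

\bibitem{Osi24}
A.~I. Osinsky.
Volume-based subset selection.
\emph{Numerical Linear Algebra with Applications}, 31(1):e2525, 2024.

\bibitem{GOSTZ10}
S.~A. Goreinov, I.~V. Oseledets, D.~V. Savostyanov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
How to find a good submatrix.
In \emph{Matrix Methods: Theory, Algorithms and Applications}, pages 247--256. World Scientific, 2010.

\bibitem{OK26}
A.~Osinsky and I.~Kozyrev.
Subset selection for matrices by column exchange.
arXiv:2604.14418, 2026.

\bibitem{KO26}
I.~Kozyrev and A.~Osinsky.
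Subset selection for matrices by volume sampling.
arXiv:2610.08576, 2026.

\bibitem{HK16}
E.~Hazan and Z.~Karnin.
Volumetric spanners: an efficient exploration basis for learning.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{BMV23}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian.
Tight bounds for volumetric spanners and applications.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.00175.

\bibitem{PW15}
B.~Peherstorfer and K.~Willcox.
Online adaptive model reduction for nonlinear systems via low-rank updates.
\emph{SIAM Journal on Scientific Computing}, 37(4):A2123--A2150, 2015.

\bibitem{CKLV25}
B.~Carrel, D.~Kressner, H.~Y. Lam, and B.~Vandereycken.
Interpolatory dynamical low-rank approximation: theoretical foundations and algorithms.
arXiv:2510.19518, 2025.

\bibitem{Osi18}
A.~Osinsky.
Rectangular maximum volume and projective volume search algorithms.
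arXiv:1809.02334, 2018.

\bibitem{LV17}
S.~Lattanzi and S.~Vassilvitskii.
Consistent $k$-clustering.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem{GL20}
A.~Gupta and R.~Levin.
Fully-dynamic submodular cover with bounded recourse.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2020.

\bibitem{WZ26}
D.~P. Woodruff and S.~Zhou.
Consistent low-rank approximation.
arXiv:2603.02148, 2026.

\bibitem{BKZ26}
J.~van~den Brand, V.~Kumar, and D.~J. Zhang.
Dynamic rank, basis, and matching.
arXiv:2605.09917, 2026.

\bibitem{WY22}
D.~P. Woodruff and T.~Yasuda.
High-dimensional geometric streaming in polynomial space.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2022. arXiv:2204.03790.

\bibitem{Eke74}
I.~Ekeland.
On the variational principle.
\emph{Journal of Mathematical Analysis and Applications}, 47(2):324--353, 1974.

\end{thebibliography}

\end{document}
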